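# Symmetric Decisions from Quantum Samples: The Sharp Classical Cost of Copies and State Preparation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the largest advantage that the quantum sample $\sum_i\sqrt{p_i}\,|i\rangle$ can give over ordinary samples of $p$ on a decision problem that is invariant under relabeling. The receiver holds $T$ copies, makes $Q$ calls to a garbage-free preparation unitary, and is otherwise unrestricted. If its cost does not grow with the ambient alphabet, then $O(W/\log W)$ classical samples solve the same problem, where $W=(T+Q)(T+Q^2)$. Rényi entropy of order $3/2$ attains this bound along the whole tradeoff. On supports of size at most $k$ it costs $\Theta(k^{1/2})$ copies or $\Theta(k^{1/3})$ calls, against $\Omega(k/\log k)$ classical samples. On a fixed universe the advantage is unbounded, but a single number accounts for this: given the overlap with the uniform superposition, $O((T+Q^2)^2)$ classical samples always suffice, and this is also optimal. The proofs combine a resampling theorem for preparation oracles, a moment comparison for shuffled coherent states, and local moment matching.

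## 1 Introduction

### 1.1 Motivation and problem overview

The quantum sample of a finitely supported distribution $p$ is

$$|\psi_p\rangle=\sum_i a_i|i\rangle,\qquad a_i=\sqrt{p_i}.$$

Kintali [1] found the sharp number of copies needed to decide whether a flat distribution has support size $k$ or $k-1$. That paper distinguishes three possible sources of power: coherence, collective measurement, and a reusable preparation circuit. For adjacent counting the first two give little. They lower the error inside the critical window and leave the threshold $k\log k$ unchanged. Moreover, the counting receivers that attain the thresholds in [1] use only two single-copy measurements: the element basis and the projection onto the uniform superposition.

Support size is one property that ignores the names of the elements. Here we consider all such properties, and answer three questions.

1. How many classical samples can $T$ quantum samples be worth?
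2. How much more can a preparation circuit and its inverse provide?
3. On a known universe, can the two simple measurements replace every collective measurement, and at what cost?

The table gives the answers. Each entry is the largest classical sample complexity of a symmetric problem solvable with the stated resources. The two settings are defined in Section 1.2.

| | $T$ copies | $Q$ preparation calls |
|---|---|---|
| Open alphabet | $\Theta(T^2/\log T)$ | $\Theta(Q^3/\log Q)$ |
| Fixed universe, uniform overlap supplied | $\Theta(T^2)$ | $\Theta(Q^4)$ |

**Notation.** Logarithms are natural. The letters $C,c$ denote positive constants, absolute unless stated otherwise. Vector norms are Euclidean, and scalar functions act on vectors entrywise. For $x\in\mathbb R^m$, we write $\bar x$ for its mean, $\Pi x=x-\bar x\mathbf 1$ for its centering, and $x_G$ for its restriction to $G$.

### 1.2 Access model and error criteria

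Let $p$ be supported in $[M]$, and let $|\bot\rangle$ be an additional basis vector. The self-inverse unitary

$$O_p=I-(|\bot\rangle-|\psi_p\rangle)(\langle\bot|-\langle\psi_p|)$$

exchanges $|\bot\rangle$ and $|\psi_p\rangle$. A *$(T,Q)$-receiver* gets $T$ copies of $|\psi_p\rangle$ and makes $Q$ calls to $O_p$, interleaved with arbitrary input-independent operations. The query register may have further basis vectors, on which $O_p$ is the identity, so controlled calls are included. There is no membership oracle. Assume $T+Q\ge1$, and put

$$V=T+Q^2,\qquad W=(T+Q)V .$$

Since $T+Q\le V\le (T+Q)^2$, we have $V\le W^{2/3}$ and $T+Q\ge W^{1/3}$.

A *symmetric problem* is a pair of disjoint classes of finitely supported distributions, each closed under relabeling. Solving it means identifying the class with error at most $1/3$ on every promised input. We consider two settings.

* **Open alphabet.** Labels lie in $\mathbb N$, and for every $M$ some $(T,Q)$-receiver solves the instances supported in $[M]$. The cost may depend on a promised support size, but not on $M$. Let $R_\infty(T,Q)$ be the largest classical sample complexity of such a problem.
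* **Fixed universe.** Labels lie in one known set $[M]$. The classical algorithm is also told
$$F(p)=M^{-1/2}\sum_i\sqrt{p_i}.$$
Let $R_F(T,Q)$ be the largest resulting sample complexity, over all $M$ and all symmetric problems solved by a $(T,Q)$-receiver.

Some side information is necessary in the second setting. Constantly many copies distinguish the uniform distribution on $[M]$ from one that is uniform on an unknown half, whereas $\Omega(\sqrt M)$ classical samples are needed.

For a receiver on $[M]$, let $\alpha(p)$ be its acceptance probability on a uniformly random relabeling of $p$. Define the pseudometrics

$$d_M(p,p')=\sup_{(T,Q)\text{-receivers}}|\alpha(p)-\alpha(p')|,\qquad d_\infty=\limsup_{M\to\infty}d_M .$$

Opposite instances of a solvable problem are at distance at least $1/3$. It therefore suffices to *learn* some $\hat p$ within distance $1/10$ of $p$, and then answer yes exactly when a yes-instance lies within $1/10$ of $\hat p$.

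For density operators let $B(\rho,\rho')=(2-2\|\sqrt\rho\sqrt{\rho'}\|_1)^{1/2}$ be the Bures distance.

**Lemma 1.1 (Standard facts).**

1. *$B$ is a metric, dominates trace distance, and contracts under channels. On pure states it is at most the distance between the vectors, and $B^2$ is subadditive over tensor products. In finite dimension, some orthonormal basis $(e_l)$ gives $B(\rho,\rho')^2=\sum_l(\langle e_l,\rho e_l\rangle^{1/2}-\langle e_l,\rho' e_l\rangle^{1/2})^2$ [17].*
2. *If the support of $\rho$ lies in that of $\rho'$, then $B(\rho,\rho')^2\le\|\rho'^{-1/4}\rho\,\rho'^{-1/4}\|_{\rm HS}^2-1$. This follows by comparing the sandwiched Rényi divergences of orders $1/2$ and $2$ [18].*
3. *$O(1/\eta)$ copies of an unknown unit vector $\phi$ implement $I-2\phi\phi^*$ with diamond-norm error $\eta$ [19].*
4. *For a known projection $P$, one can estimate $\|P\psi_p\|$ with probability $0.8$ to within $C/\sqrt T$ from $T$ copies, or to within $C/Q$ from $Q$ calls [20].*
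5. *A polynomial of degree at most six in independent Gaussians deviates from its mean by $t$ standard deviations with probability at most $Ce^{-ct^{1/3}}$. A nonnegative 1-Lipschitz function of standard Gaussians, or a convex such function of random signs, deviates from its root mean square by $t$ with probability at most $Ce^{-ct^2}$ [21, 22].*

### 1.3 Past work and relation to the literature

**Counting from subset states.** Aaronson, Kothari, Kretschmer and Thaler [2] and Belovs and Rosmanis [3] determined resource tradeoffs for approximate counting. For factor-two counting in a very large universe, the copy and preparation bounds of [3] amount to $W=\Omega(k)$. Kintali [1] closed the remaining logarithmic gap for adjacent sizes. Jeronimo, Magrafta, Slote and Wu [4] asked how much coherence can help property testing, and showed that support size remains hard for subset states. These bounds concern one property of flat distributions.

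**Symmetry in query complexity.** Aaronson and Ambainis [5] excluded superpolynomial speedups for fully symmetric functions of an input string. Chailloux [6] obtained a cubic bound using Zhandry's small-range distributions [8]; see [7] for recent work on optimal exponents. Those results do not cover our model, since a string oracle does not efficiently prepare $|\psi_p\rangle$ without garbage.

**Purified access.** If the preparation may leave arbitrary garbage, sample-to-query lifting limits the speedup over classical samples to a quadratic one [10]. In that model Rényi entropy of order $3/2$ on $[k]$ costs $\widetilde\Theta(\sqrt k)$ queries [11]. Our $O(k^{1/3})$ algorithm gives a polynomial separation between the two oracles on this problem.

**Classical estimation and permutation mixtures.** Logarithmic savings for symmetric properties originate with Valiant and Valiant [13]. Our estimator follows the local moment matching scheme of Han, Jiao and Weissman [14]. Our classical entropy lower bound uses the moment-matching method of [13, 15], and near-linear lower bounds for noninteger Rényi orders go back to [16]. Han and Niles-Weed [12] compare classical permutation mixtures with product measures through a permanent inequality.

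### 1.4 Main results and novel contributions

The following hold as $T+Q\to\infty$, uniformly in the ratio of $T$ to $Q$.

1. On an open alphabet,
$$R_\infty(T,Q)=\Theta(W/\log W)$$
(Theorems 4.1 and 5.1). One estimator $\hat p$ serves for all problems and all receivers.
2. On an open alphabet, estimating Rényi entropy of order $3/2$ to small constant accuracy, for supports of size at most $k$, requires $W=\Omega(k)$, and $W=O(k)$ suffices (Theorem 5.1).
3. On fixed universes,
$$R_F(T,Q)=\Theta(V^2)$$
(Theorem 6.1). In particular, $O(T^2)$ nonadaptive uses of the two measurements in Section 1.1 solve every symmetric problem solvable by a collective measurement on $T$ copies. The square is optimal for those two measurements.

**What is novel.** To our knowledge, the two simulation theorems, the resampling theorem behind them (Theorem 2.1), and the cubic speedup for Rényi entropy are new.

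**What is derived, standard, or previously known.** We take coherent Poissonization, and the use of shuffling to hide differences between product states, from [1]. Section 2 uses a decomposition in the spirit of Zhandry's recording method [9]. The permanent estimate in Lemma 3.2 is that of [12], applied to operators. The entropy algorithm adapts the sample-then-estimate counting algorithms of [2, 3]. The classical lower bound in Section 5 is included for completeness and is not claimed as new. Our simulations bound samples only, with no claim about running time.

### 1.5 Overview of the proof strategy

**1. Resampling.** On an open alphabet, a receiver cannot detect independent unbiased noise of variance much smaller than $p_i/W$ in each probability. We may therefore smooth $p$ before comparing it with an estimate.

**2. Shuffling.** Every receiver can be run from a coherent state containing $O(V)$ copies on average. After shuffling a group of labels with similar amplitudes, that state is nearly determined by six power sums.

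**3. Moment matching.** Classical samples supply the groups and their smoothed power sums. Band-limited smoothing of the small amplitudes allows a deconvolution, which saves the factor $\log W$.

**4. The missing moment.** On a fixed universe, the first power sum of the small amplitudes also matters. Classical samples cannot estimate it well enough, and $F(p)$ supplies it.

### 1.6 Organization of the paper

Sections 2 and 3 prove the two quantum comparison theorems. Section 4 gives the open-alphabet simulation, and Section 5 shows that it is optimal. Section 6 treats fixed universes.

## 2 Resampling under copies and preparation calls

**Theorem 2.1 (Resampling).** *Let $p$ have finite support $\mathcal I$. Let $(q_i)_{i\in\mathcal I}$ be independent nonnegative random variables with*

$$\mathbb E q_i=p_i,\qquad \operatorname{Var}q_i\le\delta^2p_i .$$

*Put $q^\circ=q/\sum_iq_i$, with $q^\circ=p$ if $q=0$. Every $(T,Q)$-receiver on $[M]$ satisfies*

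$$|\alpha(p)-\mathbb E\,\alpha(q^\circ)|\le C\delta\sqrt W+o_M(1),$$

*where $o_M(1)\to0$ as $M\to\infty$, uniformly in the receiver.*

*Proof.* **Random labels.** Purify the receiver, and label the support by a uniformly random function $h:\mathcal I\to[M]$. The state of a run is a vector-valued function $\Psi(h)$, measured in the $L^2$ norm over $h$. Put

$$b_i=\sqrt{q_i},\qquad b^\circ_i=\sqrt{q^\circ_i},\qquad \beta_i=b_i/a_i .$$

On the query register let $U_i=|h(i)\rangle\langle\bot|$ and $A(x)=\sum_ix_iU_i$. The oracle for a unit vector $x$ is

$$O(x)=I-|\bot\rangle\langle\bot|+A(x)+A(x)^*-A(x)A(x)^* .\tag{1}$$

We use the same formulas when $h$ is not injective. That event has probability $O(|\mathcal I|^2/M)$. Every vector below is bounded pointwise by $\prod_i(1+\beta_i^2)$ times a constant independent of $M$ and of the receiver, and this bound is square integrable. Noninjective $h$ therefore contribute $o_M(1)$. For injective $h$, the oracles are unitary and the $U_i$ are partial isometries with orthogonal ranges. We suppress $o_M(1)$ terms from now on.

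Let $E_i$ average over $h(i)$, and put $N_i=I-E_i$. The projections

$$P_S=\prod_{i\in S}N_i\prod_{i\notin S}E_i\qquad(S\subseteq\mathcal I)$$

are orthogonal and sum to $I$. Say that $\Psi$ has degree at most $r$ if $P_S\Psi=0$ for $|S|>r$. Each $U_i$ or $U_i^*$ raises degree by at most one, so the run on $p$ has degree at most $T+2Q$ throughout.

**An isometry between the runs.** Define

$$J=\prod_iJ_i=\sum_S\beta_SP_S,\qquad J_i=E_i+\beta_iN_i,\qquad \beta_S=\prod_{i\in S}\beta_i .$$

Since $\mathbb E\beta_S^2=1$, we have $\mathbb E\|J\Psi\|^2=\|\Psi\|^2$ for every $\Psi$ not depending on $q$. Also, $J$ commutes with the receiver's own operations. If $\Psi$ is the final state on $p$, then $J\Psi$ has the same mean acceptance probability. It remains to show that $J\Psi$ is within $C\delta\sqrt W$ of the final state on $q^\circ$, in root mean square.

**The copies.** Suppose $T\ge1$. For a tuple $(i_1,\dots,i_T)$, let $S$ be its set of entries and $K_i$ the multiplicity of $i$. Up to $o_M(1)$, the operator $J$ multiplies $|h(i_1),\dots,h(i_T)\rangle$ by $\beta_S$. The mean inner product of the two initial states is therefore

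$$\mathbb E\sum_{i_1,\dots,i_T}\beta_S\prod_ta_{i_t}b^\circ_{i_t}=\widetilde{\mathbb E}\Big[\|b\|^{-T}\prod_{i\in S}\beta_i^{K_i-1}\Big].$$

Under $\widetilde{\mathbb E}$, the tuple has law $p^{\otimes T}$ and the law of $q$ is reweighted by $\beta_S^2$. Convexity gives $\mathbb E[\beta_i^2\log\beta_i]\ge0$. The variance assumption gives $\mathbb E[\beta_i^2q_i]\le p_i+\delta^2$, so $\widetilde{\mathbb E}\|b\|^2\le1+T\delta^2$. By Jensen's inequality, the inner product is at least $e^{-T^2\delta^2/2}$. The initial distance is thus at most $T\delta$.

**One call.** Averaging $M$ orthogonal vectors shows that $\|E_iU_i\|=\|U_i^*E_i\|\le M^{-1/2}$. Consequently, up to negligible terms,

$$b_iU_iJ_i-a_iJ_iU_i=s_iU_iN_i,\qquad b_iU_i^*J_i-a_iJ_iU_i^*=(s_iN_i+t_iE_i)U_i^*,$$

where $s_i=\beta_i(b_i-a_i)$ and $t_i=(q_i-p_i)/a_i$. Note that $|s_i|\le|t_i|$, $\mathbb Et_i=0$ and $\mathbb Et_i^2\le\delta^2$.

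Let $\Psi$ be independent of $q$, with norm at most one and degree at most $r$. The first identity and orthogonality of the ranges give

$$\mathbb E\|(A(b)J-JA(a))\Psi\|^2\le\delta^2\sum_i\|N_i\Psi\|^2\le r\delta^2 .$$

The second identity gives

$$P_S(A(b)^*J-JA(a)^*)\Psi=\sum_{i\in S}s_i\beta_{S\setminus i}P_SU_i^*\Psi+\beta_S\sum_{i\notin S}t_iP_SU_i^*\Psi .$$

Only sets with $|S|\le r+1$ contribute. Apply Cauchy–Schwarz to the first sum, and independence of the centered $t_i$ to the second. Summing over $S$ and using $\sum_i\|U_i^*\Psi\|^2\le1$ bounds the mean squared norm by $2(r+2)\delta^2$.

Replacing $b$ by $b^\circ$ changes $A(b)$ by $|\|b\|-1|$ in norm. For every $S$,

$$(\|b\|-1)^2\le2\sum_{i\in S}(b_i-a_i)^2+2\Big(\sum_{i\notin S}(q_i-p_i)\Big)^2 .$$

Multiplying by $\beta_S^2\|P_S\Psi\|^2$, averaging and summing gives $\mathbb E[(\|b\|-1)^2\|J\Psi\|^2]\le2(r+1)\delta^2$.

Apply these bounds to each term of (1), treating the two factors of the last term in turn. The result is

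$$\mathbb E\|(O(b^\circ)J-JO(a))\Psi\|^2\le C(r+1)\delta^2 .$$

Summing the distances over all calls gives $T\delta+CQ\sqrt{T+Q}\,\delta\le C'\delta\sqrt W$. $\square$

## 3 Comparing shuffled coherent states

For real $t$ and $x\in\mathbb R^m$, define

$$\Xi(t)=e^{-t^2/2}\sum_{j\ge0}\frac{t^j}{\sqrt{j!}}|j\rangle,\qquad\Xi(x)=\bigotimes_i\Xi(x_i).$$

Measuring the total occupation of $\Xi(x)$ leaves $\mathrm{Pois}(\|x\|^2)$ copies of $x/\|x\|$. Let $\tau(x)$ be the mixture of $\Xi(\pi x)$ over uniformly random coordinate permutations $\pi$, and abbreviate $B(x,x')=B(\tau(x),\tau(x'))$. For every real $t$ and every partition of the coordinates into groups $G$,

$$B(x,x')\le\|x-x'\|,\qquad B(x+t\mathbf1,x'+t\mathbf1)=B(x,x'),\qquad B(x,x')^2\le\sum_GB(x_G,x'_G)^2 .\tag{2}$$

The first rule follows from $\langle\Xi(x),\Xi(x')\rangle=e^{-\|x-x'\|^2/2}$. The second holds because a common displacement is a unitary commuting with permutations. The third follows from subadditivity and contractivity, since a full shuffle absorbs shuffles within groups.

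**Theorem 3.1 (Moment comparison).** *Let $y,y'\in[-\xi,\xi]^m$ with $\xi\le1$, and put $s=\max\{\|y\|,\|y'\|\}$.*

*(a) For $D\in\{2,3\}$, let $\eta_D$ be the supremum of $\big|\|P(y)\|-\|P(y')\|\big|$ over polynomials $P$ of degree at most $D$ with coefficients in $[-1,1]$. Then*

$$B(y,y')^2\le C(\xi^2+s^2\xi^{2D}+\eta_D^2).$$

*(b) Suppose $y,y'$ have mean zero, $\theta\ge0$, and $|\sum_iy_i^j-\sum_iy_i'^j|\le\theta(s+\theta)\xi^{j-2}$ for $2\le j\le6$. Then*

$$B(y,y')^2\le C(\xi^2+\theta^2+\theta s\xi^2+s^2\xi^6).$$

*(c) If $y,y'$ have mean zero, then $B(y,y')^2\le C\big((\|y\|-\|y'\|)^2+s^4\big)$.*

### 3.1 Approximate independence

**Lemma 3.2.** *Let $\phi_1,\dots,\phi_m\in\mathbb C^4$ be unit vectors at pairwise distance at most $\xi$. Put $\bar\rho=m^{-1}\sum_i\phi_i\phi_i^*$ and $\rho=\mathbb E_\pi\bigotimes_i\phi_{\pi(i)}\phi_{\pi(i)}^*$. Then $B(\rho,\bar\rho^{\otimes m})\le C\xi$.*

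*Proof.* We may assume that $\xi$ is small, and we work on the support of $\bar\rho$. Write

$$\bar\rho^{-1/4}\phi_i\phi_i^*\bar\rho^{-1/4}=\bar\rho^{1/2}+Z_i .$$

In the Hilbert–Schmidt inner product, $\bar\rho^{1/2}$ is a unit vector orthogonal to each $Z_i$, and $\sum_iZ_i=0$. Put $\kappa=m^{-1}\sum_i\|Z_i\|^2$.

Let $(\mu_l,e_l)$ be the eigenpairs of $\bar\rho$, with $\mu_0$ largest. The average of $|\langle e_l,\phi_i\rangle|^2$ over $i$ is $\mu_l$, so Minkowski's inequality gives

$$\sqrt{1+\kappa}=\Big(\frac1m\sum_i\Big(\sum_l\mu_l^{-1/2}|\langle e_l,\phi_i\rangle|^2\Big)^2\Big)^{1/2}\le\sum_l\max_i|\langle e_l,\phi_i\rangle| .$$

For $l\ge1$ we have $\mu_l\le1-\langle\phi_1,\bar\rho\phi_1\rangle\le\xi^2$. Hence $|\langle e_l,\phi_i\rangle|$ is at most $\xi$ for some $i$, and at most $2\xi$ for all $i$. This proves $\kappa\le C\xi$.

The rest follows [12]. For $t\geq0$, put $X_i=\bar\rho^{1/2}+\sqrt t\,Z_i$ and

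$$\Gamma(t)=\Big\|\mathbb E_\pi\bigotimes_iX_{\pi(i)}\Big\|^2=\frac{\operatorname{per}(\langle X_i,X_j\rangle)}{m!}.$$

Terms with different numbers of factors $Z_i$ are orthogonal, and the term with exactly one vanishes. Thus $\Gamma(t)=1+\sum_{j\ge2}\Gamma_jt^j$ with all $\Gamma_j\ge0$.

The second-moment matrix of the vectors $X_i$ has eigenvalues $1,t\kappa_1,t\kappa_2,\dots$, where $\sum_l\kappa_l=\kappa$. For a standard complex Gaussian vector $z$ and $t\kappa<1$, Wick's formula and the arithmetic–geometric mean inequality give

$$\Gamma(t)=\frac{\mathbb E\prod_i|\langle X_i,z\rangle|^2}{m!}\le\frac{\mathbb E\big(|z_0|^2+t\sum_l\kappa_l|z_l|^2\big)^m}{m!}\le\prod_l\frac1{1-t\kappa_l}\le\frac1{1-t\kappa}.$$

The middle inequality uses the multinomial expansion and $\mathbb E|z_l|^{2j}=j!$. If $\kappa>0$, take $t=1/(2\kappa)\ge1$ to obtain $\Gamma(1)-1\le t^{-2}(\Gamma(t)-1)\le4\kappa^2$. This bound also holds for $\kappa=0$. Lemma 1.1(2) finishes the proof. $\square$

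*Proof of Theorem 3.1.* (a) Let $\phi(t)$ be the normalized truncation of $\Xi(t)$ to levels $0,\dots,D$. Then $\|\Xi(t)-\phi(t)\|\le C|t|^{D+1}$, so truncating all modes costs at most $Cs\xi^D$ in Bures distance. By Lemma 3.2, a further cost $C\xi$ replaces the two shuffled states by $\bar\rho^{\otimes m}$ and $\bar\rho'^{\otimes m}$. Lemma 1.1(1) supplies a basis for which

$$B(\bar\rho^{\otimes m},\bar\rho'^{\otimes m})^2\le mB(\bar\rho,\bar\rho')^2=\sum_{l=0}^D\big(\|g_l(y)\|-\|g_l(y')\|\big)^2,\qquad g_l(t)=\langle e_l,\phi(t)\rangle .$$

By Taylor's theorem, $g_l$ is a polynomial of degree $D$ with bounded coefficients, plus $O(|t|^{D+1})$. Separating real and imaginary parts bounds each difference by $C(\eta_D+s\xi^D)$.

(b) Assume $s=\|y\|$. Let $P(t)=\sum_{j\le3}c_jt^j$ and $u=\|P(y)\|$. The power sums of orders zero and one agree, so

$$\big|\|P(y)\|^2-\|P(y')\|^2\big|\le C\theta(s+\theta)\big(|c_0|+(|c_1|+2\xi)^2\big).$$

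Because $y$ has mean zero,

$$(mc_0^2+s^2c_1^2)^{1/2}=\|c_0\mathbf1+c_1y\|\le u+2\xi s .$$

With $s\le\xi\sqrt m$, this gives $s|c_0|\le u+2s\xi^2$. It also shows that either $|c_1|\le4\xi$ or $s|c_1|\le2u$. In both cases $s(|c_1|+2\xi)^2\le C(u+s\xi^2)$. The difference of squares is therefore at most $C(\theta u+\theta s\xi^2+\theta^2)$. For nonnegative numbers,

$$|u^2-u'^2|\le A_1(u+u')+A_2\quad\Longrightarrow\quad|u-u'|\le A_1+\sqrt{A_2}.\tag{3}$$

Hence $\eta_3^2\le C(\theta^2+\theta s\xi^2)$, and (a) applies.

(c) We may assume $m\ge2$ and $s\le1$. The normalized truncation of $\Xi(y)$ to total occupation at most one lies within $C\|y\|^2$ of $\Xi(y)$. Since $\mathbb E_\pi\pi y=0$ and $\mathbb E_\pi(\pi y)(\pi y)^*=\|y\|^2\Pi/(m-1)$, its shuffle is

$$\cos^2\vartheta\,|0\rangle\langle0|\ \oplus\ \sin^2\vartheta\,\frac{\Pi}{m-1},\qquad\tan\vartheta=\|y\| .$$

Two such states are at Bures distance at most $|\vartheta-\vartheta'|\le\big|\|y\|-\|y'\|\big|$. $\square$

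### 3.2 Running a receiver from a coherent state

**Lemma 3.3.** *Let $b,b'\in\mathbb R^M$ be nonnegative and nonzero, and let $q^\circ,q'^\circ$ be their normalized entrywise squares. If $\lambda\ge C_\varepsilon V$, then*

$$d_M(q^\circ,q'^\circ)\le B(\sqrt\lambda\,b,\sqrt\lambda\,b')+\varepsilon+C(Q+1)\big(|\|b\|-1|+|\|b'\|-1|\big).$$

*Proof.* The bound is trivial unless both norms lie in $[1/2,3/2]$. Append to $\Xi(\sqrt\lambda\,b)$ a mode $\bot$ in the state $\Xi(-\sqrt\lambda)$, and measure the total occupation. This leaves a Poisson number, with mean at least $\lambda$, of copies of

$$\phi=(b-|\bot\rangle)/\sqrt{1+\|b\|^2}.$$

Projecting a copy away from $|\bot\rangle$ yields $b/\|b\|$ with probability at least $1/5$. The reflection $I-2\phi\phi^*$ is within $C|\|b\|-1|$ of $O_{q^\circ}$. By Lemma 1.1(3), $O(Q^2/\varepsilon)$ copies implement all $Q$ reflections with total error $\varepsilon/4$. For large $C_\varepsilon$, the supply runs out with probability at most $\varepsilon/4$. The procedure does not depend on $b$. Apply it to both inputs and average over relabelings. $\square$

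## 4 The sharp simulation on an open alphabet

**Theorem 4.1 (Open-alphabet learning).** *For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that the following holds for all sufficiently large $n$. From $4n$ samples of any finitely supported $p$, one can output $\hat p$ such that, with probability at least $1-\varepsilon$,*

$$d_\infty(p,\hat p)\le\varepsilon\qquad\text{whenever }W\le c_\varepsilon\,n\log n .$$

*In particular, $R_\infty(T,Q)=O(W/\log W)$.*

The estimator outputs a finitely supported candidate $p'$ that passes tests (T1)–(T4) below. We write $a'=\sqrt{p'}$. The same estimates show that $p$ passes with half the stated tolerances, so one may take the first passing rational candidate in a fixed enumeration.

In this section and Section 6, put

$$\ell=\log n,\qquad\sigma=(2n)^{-1/2},\qquad w=n^{-0.49},\qquad v=n^{-0.45}.$$

The symbol $\lesssim$ hides a factor $\ell^{O(1)}$. The notation $o(1)$ refers to $n\to\infty$ and is uniform in the distributions.

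### 4.1 Groups and sample statistics

With probability $1-o(1)$, the samples suffice for three independent batches of size $\mathrm{Pois}(n)$. In each batch, the counts of the labels are independent $\mathrm{Pois}(np_i)$ variables.

**First batch.** Write the count of $i$ as $n\tilde a_i^2$ with $\tilde a_i\ge0$, and require

$$|a_i'-\tilde a_i|\le\ell\sigma\quad\text{for all }i.\tag{T1}$$

The true $p$ passes with probability $1-o(1)$. For the at most $n$ labels with $np_i\ge1$, use the Chernoff bound $\Pr(|\sqrt{\mathrm{Pois}(\mu)}-\sqrt\mu|>t)\le2e^{-t^2}$. Any other label fails only if its count is at least $r=\lceil\ell^2/2\rceil$, which has probability at most $np_i/r!$.

Call $L=\{i:\tilde a_i<v\}$ the *light set*. It includes all unseen labels. Divide the remaining labels into nonempty *groups* $G$ according to the value $z_G=w\lfloor\tilde a_i/w\rfloor$, and put $m_G=|G|$.

Test (T1) implies $a_i'\le2v$ on $L$ and $|a_i'-z_G|\le2w$ on $G$. The $z_G$ are distinct multiples of $w$, each at least $v/2$. If some candidate passes, then $\sum_Gm_Gz_G^2\le4$, and therefore

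$$K:=\sum_Gm_G\le Cn^{0.9},\qquad\sum_G\sqrt{m_G}\le Cn^{0.47},\qquad\#\{G:m_G\ge m\}\le C(n^{0.98}/m)^{1/3}.\tag{4}$$

The middle bound uses Cauchy–Schwarz and $\sum_Gz_G^{-2}\le C/(vw)$.

**Second batch.** If $i$ has count $N$, draw a chi-square variable with $2N+1$ degrees of freedom, and let $Y_i$ be $\sigma$ times its square root. By the Poisson-mixture formula for the noncentral chi-square law, we may write

$$Y_i=|a_i+\sigma Z_i|$$

with independent standard Gaussians $Z_i$. With probability $1-o(1)$, the absolute value is inactive on every group.

Let $H_j$ be the Hermite polynomial with $\mathbb EH_j(t+\sigma Z)=t^j$. For every group require

$$\Big|\sum_{i\in G}(a_i'-z_G)^j-\sum_{i\in G}H_j(Y_i-z_G)\Big|\le\ell^4\sqrt{m_G}\,\sigma w^{j-1}\qquad(1\le j\le6),\tag{T2}$$

$$\Big|\big(\|\Pi a'_G\|^2+(m_G-1)\sigma^2\big)^{1/2}-\|\Pi Y_G\|\Big|\le\ell\sigma .\tag{T3}$$

For $|t|\le2w$, the variance of $H_j(t+\sigma Z)$ is $O(\sigma^2w^{2j-2})$. Also, $\|\Pi(a_G+\sigma Z_G)\|$ is $\sigma$-Lipschitz in $Z_G$, with mean square $\|\Pi a_G\|^2+(m_G-1)\sigma^2$. Lemma 1.1(5) and a union bound show that $p$ passes with probability $1-o(1)$.

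**Third batch.** Write the count of $i$ as $nf_i$. For any function $g$, the statistic $\sum_Lf_ig(Y_i)$ has mean $\sum_Lp_i\mathbb Eg(Y_i)$. When $p$ passes (T1), its variance is at most

$$\sum_{i\in L}(p_i^2+p_i/n)\,\mathbb Eg(Y_i)^2\le5v^2p(L)\sup_{i\in L}\mathbb Eg(Y_i)^2 .\tag{5}$$

### 4.2 Smoothing the amplitudes

Put $\delta=5/\sqrt{n\ell}$, so that $\sigma^2/(2\delta^2)=\ell/100$.

**Lemma 4.2 (Band-limited resampling).** *For each $a\in[0,2v]$ there is a random variable $b\in[0,3v]$ with $\mathbb Eb^2=a^2$ and $\operatorname{Var}(b^2)\le C\delta^2a^2$. Moreover, for $2\le j\le6$ there are functions $g_j$, independent of $a$, with*

$$\mathbb Eb^j=a^2\,\mathbb Eg_j(|a+\sigma Z|),\qquad\|g_j\|_\infty\le C\ell^2n^{0.01}v^{j-2}.$$

*Proof.* Fix an even Schwartz probability density $\varphi$ whose Fourier transform is supported in $[-1,1]$, and let $\zeta$ have this density. For a constant $C_0\ge1$, put

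$$\chi(u)=\min\{(u^2+C_0\delta^2)^{1/2},3v\},\qquad X=\chi(a+\delta\zeta).$$

We first show that $a^2\mathbb EX^{-2}\le1$ for a suitable $C_0$. Write $u=a+\delta\zeta$, $U=u^2+C_0\delta^2$ and $\mu=\mathbb EU$. Then

$$U-\mu=2u\delta\zeta-\delta^2(\zeta^2+\mathbb E\zeta^2),\qquad\sqrt U\ge\max\{|u|,\delta\}.$$

Hence $\mathbb E[(U-\mu)^2/U]\le C_1\delta^2$, with $C_1$ independent of $C_0$. Choosing $C_0=C_1+1$ gives

$$a^2\mathbb EU^{-1}=\frac{a^2}\mu+\frac{a^2}{\mu^2}\mathbb E\frac{(U-\mu)^2}U\le\frac{a^2+C_1\delta^2}\mu\le1-\frac{\delta^2}{5v^2}.$$

The cutoff at $3v$ adds at most $\Pr(\delta|\zeta|>v/2)=O((\delta/v)^4)$, which proves the claim.

Give $b$ the law of $X$ reweighted by $a^2/X^2$, and put the remaining mass at zero. Then $\mathbb Eb^j=a^2\mathbb EX^{j-2}$. The cases $j=2,4$ give the mean and variance, since $\mathbb EX^2\le a^2+C\delta^2$.

Define $\psi$ by $\hat\psi(\nu)=\hat\varphi(\delta\nu)e^{\sigma^2\nu^2/2}$. Its convolution with the law of $\sigma Z$ is the law of $\delta\zeta$. The rescaled transform $\hat\varphi(\nu)e^{\ell\nu^2/100}$ is supported in $[-1,1]$, and both it and its second derivative are $O(\ell^2n^{0.01})$. Therefore $\|\psi\|_1\le C\ell^2n^{0.01}$. The even functions $g_j=\chi^{j-2}*\psi$ have the required properties. $\square$

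For a distribution passing (T1), with amplitudes $a$, define its *smoothing* $b$ independently across labels. On $L$ use Lemma 4.2. On a group $G$ put

$$b_i=a_i\big(\sqrt{1-t^2}+t\omega_i\big),\qquad t=\delta/z_G,$$

with uniform random signs $\omega_i$. In both cases $\mathbb Eb_i^2=p_i$ and $\operatorname{Var}(b_i^2)\le C\delta^2p_i$.

The last test concerns the smoothing $b'$ of the candidate:

$$\Big|\sum_{i\in L}\mathbb Eb_i'^j-\sum_{i\in L}f_ig_j(Y_i)\Big|\le\ell^3n^{0.01}v^{j-1}\sqrt{p'(L)}\qquad(2\le j\le6).\tag{T4}$$

By (5) and Chebyshev's inequality, $p$ passes with probability $1-o(1)$.

### 4.3 Passing candidates are indistinguishable

*Proof of Theorem 4.1.* Fix the data, and suppose that $p$ and $p'$ both pass (T1)–(T4). Let $b,b'$ be their smoothings. Put $\lambda=n^{2/3}\ell$. Since $V\le W^{2/3}$, we have $\lambda\ge\ell^{1/3}V$ when $c_\varepsilon\le1$. Also, $\mathbb E|\|b\|-1|\le C\delta$ and $Q+1\le2\sqrt W$. Theorem 2.1 and Lemma 3.3 give

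$$d_\infty(p,p')\le C\delta\sqrt W+\varepsilon/3+\limsup_{M\to\infty}\mathbb E\,B(\sqrt\lambda\,b,\sqrt\lambda\,b').$$

The first term is at most $\varepsilon/3$ for small $c_\varepsilon$. We show that the last term is $o(1)$, using (2) to treat the groups and the light set separately. Since $B\le\sqrt2$, events of probability $o(1)$ may be discarded.

**Moments within a group.** Fix $G$ and drop it from the notation. We have

$$b_i-z=\big(\sqrt{1-t^2}+t\omega_i\big)(a_i-z)+z\big(\sqrt{1-t^2}-1+t\omega_i\big),$$

and the last term has size at most $2\delta$. Thus $|b_i-z|\le3w$. Moreover, $\mathbb E(b_i-z)^j$ is a polynomial in $a_i-z$, the same for both candidates, whose coefficient of degree $r$ is $O(\delta^{j-r})$. Changing $\omega_i$ changes $(b_i-z)^j$ by $O(\delta w^{j-1})$. Test (T2) and Hoeffding's inequality give, except with probability $Ce^{-c\ell^2}$,

$$\Big|\sum_i(b_i-z)^j-\sum_i(b_i'-z)^j\Big|\lesssim\sqrt m\,\sigma w^{j-1}\qquad(1\le j\le6).$$

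The case $j=1$ compares the means. Binomial expansion about the means then yields

$$\sqrt m\,|\bar b-\bar b'|\lesssim\sigma,\qquad\Big|\sum_i(\Pi b)_i^j-\sum_i(\Pi b')_i^j\Big|\lesssim\sqrt m\,\sigma w^{j-1}.\tag{6}$$

Next, put

$$R^2=\mathbb E\|\Pi b\|^2=(1-t^2/m)\|\Pi a\|^2+(m-1)t^2\bar a^2,$$

and define $R'$ likewise. Since $\delta/2\le t\bar a\le2\delta$, we have $R\gtrsim\|\Pi a\|+\sigma\sqrt{m-1}$. Test (T3) now gives $|\|\Pi a\|^2-\|\Pi a'\|^2|\lesssim\sigma(R+R')$. Test (T2) with $j=1$ gives the same bound for $(m-1)t^2|\bar a^2-\bar a'^2|$. Hence $|R-R'|\lesssim\sigma$.

The norm $\|\Pi b\|$ is a convex $2\delta$-Lipschitz function of the signs. By Lemma 1.1(5), except with probability $Ce^{-c\ell^2}$,

$$\big|\|\Pi b\|-\|\Pi b'\|\big|\lesssim\sigma,\qquad\text{and}\qquad\|\Pi b\|\gtrsim\sigma\sqrt m\ \text{ if }m\ge n^{0.08}.\tag{7}$$

We may assume that (6) and (7) hold in every group.

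**Summing over groups.** Put $y=\sqrt\lambda\,\Pi b_G$, $y'=\sqrt\lambda\,\Pi b'_G$ and $\xi=6\sqrt\lambda\,w$. Then $\xi^2\lesssim n^{-0.313}$ and $s\le\xi\sqrt{m_G}$. By (2) and (6),

$$B(\sqrt\lambda\,b_G,\sqrt\lambda\,b'_G)^2\lesssim\lambda\sigma^2+B(y,y')^2 .$$

By (4) there are $O(n^{0.327})$ groups, so the terms $\lambda\sigma^2\lesssim n^{-1/3}$ sum to $o(1)$.

If $m_G<n^{0.08}$, Theorem 3.1(c) and (7) give $B(y,y')^2\lesssim\lambda\sigma^2+n^{0.16-0.626}$. These terms also sum to $o(1)$.

If $m_G\ge n^{0.08}$, then (6) and (7) verify the hypothesis of Theorem 3.1(b) with $\theta\lesssim\xi$. Hence

$$B(y,y')^2\lesssim\xi^2+\sqrt{m_G}\,\xi^4+m_G\xi^8 .$$

There are $O(n^{0.3})$ such groups. By (4), their total is

$$\lesssim n^{0.3-0.313}+n^{0.47-0.626}+n^{0.9-1.252}=o(1).$$

**The light set.** Put $\mu=\max\{p(L),p'(L)\}$. For $j\ge2$, the variance of $\sum_Lb_i^j$ is at most $(3v)^{2j-2}\mu$. With probability $1-o(1)$, these sums for $2\le j\le6$ are within $\ell v^{j-1}\sqrt\mu$ of their means, and similarly for $b'$. The case $j=2$ implies $\sqrt\mu\le\max\{\|b_L\|,\|b'_L\|\}+\ell v$. Together with (T4),

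$$\Big|\sum_Lb_i^j-\sum_Lb_i'^j\Big|\lesssim n^{0.01}v^{j-1}\big(\max\{\|b_L\|,\|b'_L\|\}+v\big).$$

Both vectors are bounded and have fixed finite supports. Centering them on $L\cap[M]$ therefore changes the vectors and these power sums by $o_M(1)$. For large $M$, Theorem 3.1(b) applies to the centered vectors, scaled by $\sqrt\lambda$, with

$$\xi=3\sqrt\lambda\,v\lesssim n^{-7/60},\qquad\theta\lesssim n^{0.01}\xi,\qquad s\lesssim n^{1/3}.$$

Here $\xi$ and $\theta$ are $o(1)$, while $\theta s\xi^2\lesssim n^{-1/150}$ and $s^2\xi^6\lesssim n^{-1/30}$. The light set contributes $o(1)$, and the theorem follows. $\square$

## 5 An extremal problem: Rényi entropy of order 3/2

Write $H_{3/2}(p)=-2\log\sum_ip_i^{3/2}$.

**Theorem 5.1 (Tightness).** *There is $\eta_0>0$ with the following property. Fix $0<\eta\le\eta_0$, and consider estimating $H_{3/2}(p)$ to within $\eta$, with probability $2/3$, for supports of size at most $k$.*

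1. *If $W\ge C_\eta k$, a $(T,Q)$-receiver succeeds on every universe.*
2. *On an open alphabet, $W=\Omega(k)$ is necessary.*
3. *For some $h$, distinguishing $H_{3/2}\le h$ from $H_{3/2}\ge h+3\eta_0$ takes $\Omega(k/\log k)$ classical samples.*

*Consequently, $R_\infty(T,Q)=\Omega(W/\log W)$.*

*Proof.* **The receiver.** Put $S=\sum_ia_i^3$. Then $S\ge k^{-1/2}$ and $\sum_ia_i^4\le S^{4/3}$. Use the more plentiful resource to draw $r=\lfloor\max\{T,Q\}/2\rfloor$ classical samples $i_1,\dots,i_r$, and form $z=\sum_t|i_t\rangle$. The quantity $\langle z,\psi_p\rangle/r$ has mean $S$ and variance at most $S^{4/3}/r$. Also,

$$\mathbb E\|z\|^2\le r+r^2S^{4/3}.$$

By Lemma 1.1(4), the remaining resources estimate the nonnegative overlap $\langle z,\psi_p\rangle/\|z\|$ to within $C/\sqrt V$. Multiply this estimate by $\|z\|/r$. With probability $2/3$, the result estimates $S$ with relative error at most

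$$C\Big(\frac{S^{-1/3}}{\sqrt r}+\frac{S^{-1}}{\sqrt{rV}}+\frac{S^{-1/3}}{\sqrt V}\Big)\le C'\big((k/W)^{1/6}+(k/W)^{1/2}\big).$$

We used $V\ge r\ge cW^{1/3}$ and $rV\ge cW$. This proves the first assertion.

**The quantum lower bound.** Let $p$ be uniform on $k$ labels, and let each $q_i$ be $0$ or $2/k$ with equal probability. With high probability the entropy of $q^\circ$ is smaller by $\log2+o(1)$. For $\eta_0<1/4$, Theorem 2.1 with $\delta^2=1/k$ forces $W=\Omega(k)$.

**The classical lower bound.** Put $D=\lceil2\log k\rceil$ and $\mathcal T=\{1/4,1/3,1/2\}\cup\{1^2,\dots,D^2\}$. Define weights by partial fractions:

$$\prod_{t\in\mathcal T}(1+x/t)^{-1}=\sum_{t\in\mathcal T}\frac{\omega_t}{x+t},\qquad\omega_t=t\prod_{t'\ne t}(1-t/t')^{-1}.$$

Expansion at infinity gives $\sum_t\omega_tt^j=0$ for $0\le j\le D$. For $1\le j\le D$,

$$\prod_{i\le D,\ i\ne j}|1-j^2/i^2|=\frac{(D-j)!\,(D+j)!}{2\,(D!)^2}\ge\frac12 .$$

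The three small nodes contribute a further factor of at least $6j^6$, so $|\omega_{j^2}|\le j^{-4}$. Their own weights are bounded. Hence $\sum_t|\omega_t|\sqrt t\le C$. On the other hand, $\sqrt t=\pi^{-1}\int_0^\infty\frac t{x+t}\frac{dx}{\sqrt x}$ and $\sum_t1/t<11$, so

$$-\sum_t\omega_t\sqrt t=\frac1\pi\int_0^\infty\sqrt x\prod_t(1+x/t)^{-1}dx\ge\frac1\pi\int_0^\infty\sqrt x\,e^{-11x}dx .$$

Normalize the positive and negative parts of $\omega$ to probability measures $\nu_\pm$. They share their first $D$ moments, and the numbers $s_\pm=\int\sqrt t\,d\nu_\pm\ge1/2$ satisfy $s_-/s_+\ge1+c$.

Put $\kappa=k/8$. For each $t$, independently create $\mathrm{Pois}(\kappa\nu_\pm(t)/t)$ atoms of mass $t/\kappa$. By Chebyshev's inequality, with probability $1-o(1)$ there are at most $k$ atoms, their total mass is $1+o(1)$, and their $3/2$-power sum is $(1+o(1))s_\pm/\sqrt\kappa$. Normalize the masses and assign random distinct labels in $[k]$. For small $\eta_0$, the two entropies are separated as claimed.

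Let $n=\kappa/(100D)$ and $\rho=2n/\kappa$. Sample each atom of type $t$ a $\mathrm{Pois}(\rho t)$ number of times. With probability $1-o(1)$, this supplies at least $n$ independent samples of the normalized distribution. Because the labels are random, the numbers of atoms seen exactly $j\ge1$ times form a sufficient statistic. These numbers are independent Poisson variables with means

$$\frac{2n}j\int e^{-\rho t}\frac{(\rho t)^{j-1}}{(j-1)!}\,d\nu_\pm(t).$$

The total variation distance is at most the sum of the absolute differences of these means. Expanding the exponentials and canceling the matched moments bounds it by

$$4n\sum_{r>D}\frac{(2\rho D^2)^r}{r!}\le4n\sum_{r>D}(e/25)^r=o(1).$$

This proves the third assertion. Taking $k=\lfloor W/C_{\eta_0}\rfloor$ gives the final statement. $\square$

## 6 Fixed universes and the uniform overlap

**Theorem 6.1 (One overlap suffices).** *For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that the following holds for all sufficiently large $n$, uniformly in $M$. Given $4n$ samples of $p$ on $[M]$ and a number $\tilde F$ with $|\tilde F-F(p)|\le n^{-1/2}$, one can output $\hat p$ such that, with probability at least $1-\varepsilon$,*

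$$d_M(p,\hat p)\le\varepsilon\qquad\text{whenever }V^2\le c_\varepsilon n .$$

*Moreover, $R_F(T,Q)=\Theta(V^2)$.*

Projecting $O_\varepsilon(n)$ copies onto the uniform superposition supplies such an $\tilde F$ with probability $1-\varepsilon$. This gives the statement about single-copy measurements in Section 1.4.

*Proof.* **The tests.** Constants in the upper bound may depend on $\varepsilon$. Use the groups and statistics of Section 4.1, with $L\subseteq[M]$. Require (T1), (T2) and

$$\begin{gathered}|F(p')-\tilde F|\le\frac2{\sqrt n},\qquad\Big|\sum_{i\notin L}(a_i'-Y_i)\Big|\le C\sigma\sqrt K,\qquad\Big|p'(L)-\sum_Lf_i\Big|\le\frac C{\sqrt n},\\ \Big|\sum_Lp_i'\,\mathbb E|a_i'+\sigma Z|^j-\sum_Lf_iY_i^j\Big|\le\ell v^{j+1}\qquad(j=1,2).\end{gathered}\tag{T5}$$

By Chebyshev's inequality and (5), $p$ passes with probability at least $1-\varepsilon$. Output a passing candidate.

Suppose $p,p'$ both pass. Put $\lambda=\gamma\sqrt n$ for a fixed $\gamma\in(0,1]$. We prove

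$$B(\sqrt\lambda\,a,\sqrt\lambda\,a')^2\le C\gamma+o(1),\tag{8}$$

with $C$ independent of $\gamma$. The upper bound then follows from Lemma 3.3, by choosing first $\gamma$ and then $c_\varepsilon$ small.

**The groups.** Test (T2) gives (6) with $a,a'$ in place of $b,b'$. Thus Theorem 3.1(b) applies with $\xi=4\sqrt\lambda\,w=O(n^{-0.24})$ and $\theta^2\lesssim\sqrt{m_G}\,\xi^2$. Including the cost of aligning the means, a group contributes $\lesssim\sqrt{m_G}\,\xi^2+m_G\xi^6$. By (4), the total is $\lesssim n^{0.47-0.48}+n^{0.9-1.44}=o(1)$.

**Light moments.** Put $m=|L|$, $x=\sqrt\lambda\,a_L$ and $x'=\sqrt\lambda\,a'_L$. If $m<n^{0.45}$, then (T1) gives $\|x-x'\|^2\lesssim n^{-0.05}$, which suffices. Assume $m\ge n^{0.45}$.

Both vectors lie in $[0,\xi]^m$, where now $\xi=2\sqrt\lambda\,v=O(n^{-0.2})$. Shift both by the same number $z=\bar x$, setting $y=x-z\mathbf1$ and $y'=x'-z\mathbf1$. Then

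$$mz^2\le\lambda,\qquad\|y\|^2\le\min\{\lambda,m\xi z\},\qquad\|y'\|^2\le4\lambda .$$

By Theorem 3.1(a), it suffices to prove $\eta_2^2\le C\gamma$.

Let $\Delta(\cdot)$ denote the primed sum over $L$ minus the unprimed sum. The first two tests in (T5) give $|\Delta(x)|\le C\sqrt{\lambda M/n}$. Since $M=m+K$, we have $Mz^2\le\lambda+K\xi^2\le C\lambda$. It follows that

$$z|\Delta(x)|\le C\gamma,\qquad\Delta(x)^2/m=O(n^{-0.05}).\tag{9}$$

Put $\varsigma=\sqrt\lambda\,\sigma$, so that $\varsigma^2\lambda=\gamma^2/2$. For $t\ge0$ define

$$e(t)=t^2\big(\mathbb E|t+\varsigma Z|-t\big)=2\varsigma t^2\,\mathbb E(Z-t/\varsigma)_+ .$$

The remaining tests in (T5) give

$$|\Delta(x^2)|\le C\gamma,\qquad\Delta(x^3+e(x))=o(1),\qquad\Delta(x^4)=o(1).$$

By scaling, $e'(0)=0$, $|e'|\le C\varsigma^2$ and $|e''|\le C\varsigma$. Hence the remainder $r(t)=e(z+t)-e(z)-e'(z)t$ satisfies

$$|r(t)|\le C|t|\min\{\varsigma|t|,\varsigma^2\}\qquad(t\ge-z).\tag{10}$$

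Also, $|e'(z)\Delta(x)|\le C\varsigma z|\Delta(x)|=o(1)$. Binomial expansion and (9) now give

$$|\Delta(y^2)|\le C\gamma,\qquad\Delta(y^3)=-\Delta(r(y))+o(1),\qquad\Delta(y^4)=4z\,\Delta(r(y))+o(1).$$

By (10), $z|\Delta(r(y))|\le Cz\varsigma^2\sqrt{m\lambda}\le C\gamma^2$.

**Light polynomials.** Let $P(t)=c_0+c_1t+c_2t^2$ have coefficients in $[-1,1]$, and put $u=\|P(y)\|+\|P(y')\|$. The preceding bounds give

$$|\Delta(P(y)^2)|\le2|c_0\Delta(x)|+2|c_1\Delta(r(y))|+C\gamma+o(1).$$

Since $y$ has mean zero, summing the entries of $P(y)$ shows that

$$|c_0|\le u/\sqrt m+\|y\|^2/m .\tag{11}$$

With (9) and $\|y\|^2/m\le\xi z$, this gives $|c_0\Delta(x)|=o(1)(u+1)$. By (10),

$$|c_1r(t)|\le C\big(|P(t)|+t^2+|c_0|\big)\min\{\varsigma|t|,\varsigma^2\}.$$

Sum this over the entries of $y$ and $y'$, and substitute (11). Use the bound $\varsigma|t|$ and Cauchy–Schwarz for the terms $|P(t)|$ and $u/\sqrt m$, and the bound $\varsigma^2$ for the other two terms. This gives

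$$|c_1\Delta(r(y))|\le C(\varsigma\sqrt\lambda\,u+\varsigma^2\lambda)\le C\gamma(u+1).$$

Thus $|\Delta(P(y)^2)|\le C\gamma(u+1)$ for large $n$. By (3), $\eta_2^2\le C\gamma$, which proves (8).

**The lower bound.** Put $\beta=C_2/V$ for a large constant $C_2$. Take $V$ large, and then $M$ much larger. Let $p$ place mass $1/2$ on one label and spread the rest uniformly over the other $M-1$ labels. Let $p'$ place mass $1/2-\beta'$ on one label and spread the rest uniformly over

$$M'=\lceil(M-1)/(1+2\beta)\rceil$$

other labels. By the intermediate value theorem, some $\beta'\in[\beta/2,2\beta]$ gives $F(p')=F(p)$ exactly. Consider the problem of distinguishing the relabelings of $p$ from those of $p'$.

A receiver finds the heavy label with probability $0.99$ from constantly many samples. Let $P$ project onto the orthogonal complement of that label and the uniform superposition of the others. Then

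$$P\psi_p=0,\qquad\|P\psi_{p'}\|^2=\Big(\frac12+\beta'\Big)\Big(1-\frac{M'}{M-1}\Big)\ge\frac\beta2 .$$

For large $C_2$, Lemma 1.1(4) solves the problem with the given resources.

Classically, the common value of $F$ carries no information. For any fixed sample size, no light label repeats except with probability $o_M(1)$. Under a random relabeling, the sample can then be simulated from the indicators of drawing the heavy label. Distinguishing Bernoulli means $1/2$ and $1/2-\beta'$ takes $\Omega(\beta^{-2})=\Omega(V^2)$ samples. $\square$

**Use of AI:** This paper was produced by an AI system and has not been refereed.

## References

[1] S. Kintali. Counting from quantum subset states: sharp copy thresholds and critical profiles. Manuscript, September 5, 2026.

[2] S. Aaronson, R. Kothari, W. Kretschmer and J. Thaler. Quantum lower bounds for approximate counting via Laurent polynomials. *CCC* (2020).

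[3] A. Belovs and A. Rosmanis. Tight quantum lower bound for approximate counting with quantum states. *Computational Complexity* **35**, article 2 (2026). arXiv:2002.06879.

[4] F. G. Jeronimo, N. Magrafta, J. Slote and P. Wu. Coherence in property testing: quantum-classical collapses and separations. arXiv:2411.15148 (2024).

[5] S. Aaronson and A. Ambainis. The need for structure in quantum speedups. *Theory of Computing* **10**, 133–166 (2014).

[6] A. Chailloux. A note on the quantum query complexity of permutation symmetric functions. *ITCS* (2019).

[7] Y. Huang, L. Li, Z. Ye and S. Zheng. Optimal separations between randomized and quantum query complexity under permutation symmetry. arXiv:2611.08919 (2026).

[8] M. Zhandry. How to construct quantum random functions. *FOCS* (2012).

[9] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO* (2019).

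[10] K. Chen, Q. Wang and Z. Zhang. A list of complexity bounds for property testing by quantum sample-to-query lifting. arXiv:2512.01971 (2025).

[11] Z. Xiong, C. Gao, Q. Wang and L. Li. Towards quantum query-optimal Rényi entropy estimation. arXiv:2610.19936 (2026).

[12] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341 (2024).

[13] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC* (2011).

[14] Y. Han, J. Jiao and T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT* (2018).

[15] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* **62**, 3702–3720 (2016).

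[16] J. Acharya, A. Orlitsky, A. T. Suresh and H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Transactions on Information Theory* **63**, 38–56 (2017).

[17] M. A. Nielsen and I. L. Chuang. *Quantum Computation and Quantum Information*, Chapter 9. Cambridge University Press (2000).

[18] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel. On quantum Rényi entropies: a new generalization and some properties. *Journal of Mathematical Physics* **54**, 122203 (2013).

[19] S. Lloyd, M. Mohseni and P. Rebentrost. Quantum principal component analysis. *Nature Physics* **10**, 631–633 (2014). For the diamond-norm statement, see S. Kimmel, C. Y.-Y. Lin, G. H. Low, M. Ozols and T. J. Yoder, Hamiltonian simulation with optimal sample complexity, *npj Quantum Information* **3**, 13 (2017).

[20] G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics* **305**, 53–74 (2002).

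[21] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press (1997).

[22] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press (2013).
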